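# ON KURANO'S EXISTENCE THEOREM FOR NON-DISCOUNTED MARKOVIAN DECISION PROCESSES WITH INCOMPLETE STATE INFORMATION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Kurano [6] studied Markovian decision processes with finitely many states, actions and signals, in which the state is not observed. Under a quantitative positivity condition on the transition and signal probabilities, he showed that the average cost optimality equation has a bounded solution, that an optimal stationary I-policy exists, and that the normalized discounted values converge to the optimal average cost. Other sufficient conditions were given by Platzman [7], Stettner [12], Hsu, Chuang and Arapostathis [5] and Hsu [4], and, through contraction of the filter, in [3] and [14].

The difficulty is to control the discounted value uniformly in the discount factor. The shortest earlier argument known to us is that of [5], in the form given in [4]. It takes the concavity of the value, writes one posterior distribution as a mixture containing another, and solves the resulting inequality for the oscillation of the value. A separate theorem then turns bounded oscillation into a solution of the optimality equation. Kurano also uses concavity and mixtures of posteriors, once for boundedness and again for equicontinuity.

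In this paper we replace these steps by one inequality. We fix a policy and show that, after a normalization, its discounted costs from any two initial states differ by at most a constant factor. This can be read off from the first step of the process, and it gives boundedness and equicontinuity together. Concavity, comparison of posteriors and value iteration are not needed, and the only theorem we quote is that of Ascoli and Arzelà. We assume that, for each action, each column of the transition matrix is either positive or zero, and we assume nothing about the signals. This includes Kurano's hypotheses. Existence in this generality is covered by [4] and [5], so our contribution is the proof. We do not treat their more general conditions, or the policy improvement of [6].

The passage to the limit in the discount factor is due to Taylor [13] and Ross [8]. Regarding a fixed policy as a vector of costs indexed by the initial state is familiar from Smallwood and Sondik [11]. Measuring the discounted value from its minimum appears in Schäl [10] and in [4], [5]. The fact that a positive matrix sends nonnegative vectors to vectors with comparable coordinates is classical (see Birkhoff [2]).

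## 2. Notations and definitions

Let $S=\{1,\dots,N\}$, $A$ and $M$ be finite sets of *states*, *actions* and *signals*. Action $a$ in state $s$ costs $c(s,a)$ and leads to state $s'$ with probability $q(s'|s,a)$. The controller then sees only a signal $m$, drawn with probability $r(m|s')$. Let $\mathcal X$ be the set of probability vectors on $S$, and identify $s\in S$ with the unit mass at $s$. We write
$$d(x,y)=\sum_s(x_s-y_s)^+\le 1\quad(x,y\in\mathcal X),\qquad \operatorname{osc}h=\sup h-\inf h .$$
For $x\in\mathcal X$, put $c(x,a)=\sum_s x_sc(s,a)$ and
$$p(m|x,a)=\sum_{s,s'}x_s\,q(s'|s,a)\,r(m|s'),\qquad [T_{am}x]_{s'}=\frac{\sum_s x_s\,q(s'|s,a)\,r(m|s')}{p(m|x,a)},$$
with $T_{am}x=x$ if $p(m|x,a)=0$.

A *policy* $\omega$ assigns a distribution of the next action to each finite record $(a_0,m_1,\dots,a_{n-1},m_n)$, $n\ge0$. Thus $\omega$ consists of a distribution $\omega(a)$ of the first action, together with an arbitrary policy $\omega^{am}$ to be followed after each pair $(a,m)$. In [6] a policy may also depend on the initial distribution $x$. For each fixed $x$ this gives the same decision rules, and hence the same optimal values.

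A *stationary I-policy* is a Borel map $\pi:\mathcal X\to A$. Started at $x_0=x$, it chooses $a_t=\pi(x_t)$, where $x_{t+1}=T_{a_tm_{t+1}}x_t$. This defines a policy $\pi_x$, whose first action is $a=\pi(x)$ and whose continuations are $\pi_x^{am}=\pi_{T_{am}x}$.

Let $S_t$ and $\Delta_t$ be the state and the action at time $t$. For $0<\beta\le1$, define
$$g_n(x,\beta,\omega)=\sum_s x_s\,E_\omega\Big[\sum_{t=0}^{n-1}\beta^tc(S_t,\Delta_t)\,\Big|\,S_0=s\Big]. \tag{1}$$
For $\beta<1$, let $g(x,\beta,\omega)=\lim_n g_n(x,\beta,\omega)$ and $g(x,\beta)=\inf_\omega g(x,\beta,\omega)$. The *average cost* is $G(x,\omega)=\limsup_n n^{-1}g_n(x,1,\omega)$, and $G(x,\pi)$ means $G(x,\pi_x)$.

Conditioning on the first action, the next state and its signal, we obtain
$$g_{n+1}(s,\beta,\omega)=\sum_a\omega(a)\Big\{c(s,a)+\beta\sum_{s',m}q(s'|s,a)\,r(m|s')\,g_n(s',\beta,\omega^{am})\Big\}. \tag{2}$$
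Since (1) is linear in $x$, averaging over $s$ gives
$$g_{n+1}(x,\beta,\omega)=\sum_a\omega(a)\Big\{c(x,a)+\beta\sum_m p(m|x,a)\,g_n(T_{am}x,\beta,\omega^{am})\Big\}. \tag{3}$$
For $\beta<1$, both identities also hold with $g$ in place of $g_n$ and $g_{n+1}$. The next lemma is well known ([1], [9]).

**LEMMA 1.** *For $0<\beta<1$ and $x\in\mathcal X$,*
$$g(x,\beta)=\min_a\Big\{c(x,a)+\beta\sum_m p(m|x,a)\,g(T_{am}x,\beta)\Big\}. \tag{4}$$

PROOF. Take the infimum over $\omega$ in (3), written for $g$. The distribution $\omega(\cdot)$ and the policies $\omega^{am}$ can be chosen independently of one another. Q.E.D.

## 3. The existence of an average optimal stationary I-policy

We begin with the standard verification theorem ([8], [13]), and include its proof.

**THEOREM 1.** *Suppose that a bounded Borel function $h$ on $\mathcal X$ and a constant $\gamma$ satisfy*
$$h(x)+\gamma=\min_a\Big\{c(x,a)+\sum_m p(m|x,a)\,h(T_{am}x)\Big\}\qquad(x\in\mathcal X). \tag{5}$$
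*Then some stationary I-policy attains the minimum in (5) at every $x$. For any such $\pi$, all $x\in\mathcal X$ and all $0<\beta<1$,*
$$G(x,\pi)=\gamma=\min_\omega G(x,\omega),\qquad |(1-\beta)g(x,\beta)-\gamma|\le(1-\beta)\operatorname{osc}h .$$

PROOF. The first minimizing action, in a fixed ordering of $A$, is a Borel function of $x$. For all $x$ and $\omega$ we have
$$g_n(x,1,\omega)\ge n\gamma+h(x)-\sup h,\qquad g_n(x,1,\pi_x)\le n\gamma+h(x)-\inf h. \tag{6}$$
Indeed, these are clear for $n=0$, and substituting them in (3) and using (5) gives them for $n+1$. Dividing by $n$ proves the assertion on $G$. Finally, insert (6) in the identity
$$g(x,\beta,\omega)=(1-\beta)\sum_{n\ge1}\beta^{n-1}g_n(x,1,\omega).$$
This gives $g(x,\beta,\omega)\ge\gamma/(1-\beta)-\operatorname{osc}h$ for every $\omega$, and $g(x,\beta,\pi_x)\le\gamma/(1-\beta)+\operatorname{osc}h$. Q.E.D.

Our only hypothesis is that, for some constant $R>1$,
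$$q(s'|s,a)\le R\,q(s'|\bar s,a)\qquad\text{for all } s,\bar s,s'\in S \text{ and } a\in A. \tag{R}$$
The following theorem is the main step.

**THEOREM 2.** *Under (R), for all $x,y\in\mathcal X$ and $0<\beta<1$,*
$$|g(x,\beta)-g(y,\beta)|\le R\,(\operatorname{osc}c)\,\min\{1,\,R\,d(x,y)\}. \tag{7}$$

PROOF. Adding a constant to $c$ changes neither side of (7). So we may assume that $\min c=(\operatorname{osc}c)/(R-1)$. Then $c\ge0$ and $\max c=R\min c$.

Fix $\beta$, let $\mu=\inf_{s,\omega}g(s,\beta,\omega)$, and put $u_\omega(s)=g(s,\beta,\omega)-\beta\mu$. By (2),
$$u_\omega(s)=\sum_a\omega(a)\Big\{c(s,a)+\beta\sum_{s',m}q(s'|s,a)\,r(m|s')\,\big[g(s',\beta,\omega^{am})-\mu\big]\Big\}.$$
The square brackets are nonnegative. The initial state $s$ enters only through $c(s,a)$ and $q(s'|s,a)$, and each of these changes by a factor of at most $R$ when $s$ is changed. Hence, for every policy $\omega$,
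$$0\le u_\omega(s)\le R\,u_\omega(\bar s)\qquad(s,\bar s\in S). \tag{8}$$
It follows that
$$\sum_s(x_s-y_s)u_\omega(s)\le d(x,y)\operatorname{osc}u_\omega\le(R-1)\,d(x,y)\sum_sy_su_\omega(s).$$
Therefore the function $u(x)=\inf_\omega\sum_sx_su_\omega(s)=g(x,\beta)-\beta\mu$ satisfies
$$u(x)\le\big[1+(R-1)\,d(x,y)\big]\,u(y). \tag{9}$$
Now $\inf u=(1-\beta)\mu\le\max c$, and (9) gives $\sup u\le R\inf u$. Since $(R-1)\max c=R\operatorname{osc}c$, we get $\operatorname{osc}u\le R\operatorname{osc}c$. Using (9) once more,
$$u(x)-u(y)\le(R-1)\,d(x,y)\,R\max c=R^2(\operatorname{osc}c)\,d(x,y).$$
Interchanging $x$ and $y$ completes the proof. Q.E.D.

To state Kurano's conditions, let $q_{\min},q_{\max},r_{\min},r_{\max}$ be the extreme values of $q$ and $r$, and set
$$\lambda=\frac{q_{\min}\,r_{\min}}{q_{\max}\,r_{\max}},\qquad \alpha=\sum_{s'}\max_{s,a,\bar s,\bar a}\big|q(s'|s,a)-\lambda q(s'|\bar s,\bar a)\big| .$$
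Theorem 2 of [6] assumes $\alpha<\lambda$. The Corollary of [6] assumes that a ratio of the extreme values of $r$ exceeds $Nq_{\max}^2/(Nq_{\min}^2+q_{\min})$.

**COROLLARY.** *Either of Kurano's conditions implies (R), and hence (7), for some $R>1$.*

PROOF. The first gives $\lambda>0$, so $q_{\min}>0$. The second can hold only if its denominator is nonzero, so again $q_{\min}>0$. Take $R=1/q_{\min}$, or $R=2$ if $N=1$. Q.E.D.

**REMARK.** Take two states and one action, with cost $s$ in state $s$, and let the state remain unchanged with probability $R/(R+1)$. Then (R) holds, and $g(2,\beta)-g(1,\beta)\to(R+1)/2$ as $\beta\to1$. So the bound $R\operatorname{osc}c$ in (7) has the right order in $R$. If $R\ge3/2$, then $\alpha\ge2(R-1)/R\ge1/R\ge\lambda$, so the condition $\alpha<\lambda$ fails whatever the signals are.

We can now prove Theorem 3 of [6] under the weaker hypothesis.

**THEOREM 3.** *Assume (R); in particular, either of Kurano's conditions suffices. Then there is a constant $\gamma$ with the following properties.*

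(a) *There is a bounded Lipschitz function $f$ on $\mathcal X\times\mathcal X$ such that*
$$f(x,y)+\gamma=\min_a\Big\{c(x,a)+\sum_mp(m|x,a)\,f(T_{am}x,y)\Big\}\qquad\text{for all }x,y\in\mathcal X .$$

(b) *There is a stationary I-policy $\pi$ with $G(x,\pi)=\gamma=\min_\omega G(x,\omega)$ for all $x\in\mathcal X$.*

(c) *As $\beta\to1$, $(1-\beta)g(y,\beta)\to\gamma$ for all $y\in\mathcal X$. More precisely,*
$$|(1-\beta)g(y,\beta)-\gamma|\le(1-\beta)\,R\operatorname{osc}c .$$

PROOF. Fix $z\in\mathcal X$, and put $h_\beta(x)=g(x,\beta)-g(z,\beta)$ and $\gamma_\beta=(1-\beta)g(z,\beta)$. Then (4) reads
$$h_\beta(x)+\gamma_\beta=\min_a\Big\{c(x,a)+\beta\sum_mp(m|x,a)\,h_\beta(T_{am}x)\Big\}. \tag{10}$$
We have $|\gamma_\beta|\le\max|c|$. By Theorem 2, the functions $h_\beta$ are uniformly bounded and have a common Lipschitz constant. By the Ascoli–Arzelà theorem, there is a sequence $\beta\to1$ along which $\gamma_\beta\to\gamma$ and $h_\beta\to h$ uniformly. The limit $h$ is Lipschitz, with $\operatorname{osc}h\le R\operatorname{osc}c$, and (10) becomes (5). Thus (a) holds with $f(x,y)=h(x)-h(y)$, and Theorem 1 gives (b) and (c). Q.E.D.
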